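# The exact convergence rate of the accelerated primal dual fixed point algorithm with constant step size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated primal dual fixed point method (APDFP) for $\min_x f(x)+g(Bx)$ is run with Nesterov's momentum and a constant step size. This choice needs no tuning, but the existing analyses do not cover it. We determine its behavior for every matrix $B$, every step size $\gamma\le 1/L_f$, and every fixed number $m$ of warm started dual steps per gradient. Whenever a saddle point exists, the dual iterates converge and the partial primal dual gap tends to zero. The worst-case rate, measured by the Moreau envelope of the objective, is exactly $k^{-2\nu}$, where $\nu=\min\{1,2m/(m+\gamma L_fK)\}$ and, at the largest dual step size, $K+1$ is the condition number of $BB^T$. The inequality $\gamma L_fK\le m$ is necessary and sufficient both for the rate $O(1/k^2)$ and for convergence of the primal iterates on all problems. The upper bounds for the gap need only a dual growth condition, which covers the generalized lasso and nondegenerate isotropic total variation problems.

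## 1. Introduction.

We study the problem
$$\min_{x\in\mathbb R^d}F(x):=f(x)+g(Bx),\tag{1.1}$$
where $f$ is convex with an $L_f$-Lipschitz gradient, $g$ is proper, convex and lower semicontinuous, and $B\in\mathbb R^{r\times d}$ is nonzero. We assume that the Lagrangian
$$\mathcal L(x,y)=f(x)+\langle Bx,y\rangle-g^*(y)$$
has a saddle point. The saddle points form a product $X^*\times Y^*$, and $F^*$ denotes the optimal value. We are interested in fully decoupled methods, which use only $\nabla f$, $B$, $B^T$ and the proximity operator of $g$.

### 1.1. $B=I$.

Nesterov's accelerated gradient method (NAG) [1, 20] uses the step size $1/L_f$ and the weights $\theta_k=2/(k+1)$. It has no other parameter, and its rate is $O(1/k^2)$. Convergence of its iterates was proved recently [6, 10, 15].

### 1.2. $B\ne I$.

The primal dual fixed point method (PDFP) [8, 11, 18] replaces the proximity operator of $g\circ B$ by one warm started step on its dual problem. Three lines of work combine such dual steps with acceleration.

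**1.2.1. Partial acceleration.** The methods of [9, 21] have rate $O(L_f/k^2+\|B\|/k)$, which is optimal in general [22], but they contain a parameter that has to be tuned. Zhu [25] introduced APDFP, which is NAG with a PDFP step in place of the proximal step. For Lipschitz $g$, that paper proves a rate of the same type with step sizes $\gamma_k=1/(L_f+ck)$, $c>0$. It then recommends $c=0$ and uses this value in its experiments, since it removes the tuning and gives exactly NAG when $B=I$. Neither the case $c=0$ nor unbounded dual domains are covered by its analysis.

**1.2.2. Strongly convex duals.** Condat, Sadiev and Richtárik [10] found the same iteration independently. They prove $O(1/k^2)$ rates and convergence of the iterates when $g$ is smooth, when $B$ has full row rank, and for linear constraints. Their parameters use the strong convexity modulus of the dual problem. The dual of a two-dimensional total variation problem has no such modulus.

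**1.2.3. Nested methods.** One can also take several dual steps per gradient [3]. The analyses in [16, 17, 23, 24] retain acceleration by letting the inner work grow with the outer index. Chen and Loris [7] proved that, without momentum, any fixed number of warm started inner steps suffices. They left the convergence of nested methods of Nesterov type as an open problem. The inertial schemes of [5, 26] converge under restrictions on the momentum and come without an accelerated rate.

### 1.3. Contributions.

We analyze APDFP with full momentum, a constant step size $\gamma$, a dual parameter $\lambda\le1/\|B\|^2$, and $m\ge1$ inner steps.

First, the partial gap tends to zero and the dual iterates converge on every problem (Theorem 3.2). This settles the case $c=0$ of [25], with no boundedness assumption. It also answers the question of [7] for (1.1) and the NAG form of acceleration.

Second, we find the exact worst case for each matrix (Theorems 3.5 and 3.6). Suppose $\lambda BB^T\neq I$, and put
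$$K=\frac1{\lambda\rho_{\min}(BB^T)}-1\in(0,\infty],\qquad \nu=\min\Big\{1,\frac{2m}{m+\gamma L_fK}\Big\},\tag{1.2}$$
where $\rho_{\min}$ is the smallest eigenvalue. There are three regimes.

| Regime | Envelope error | Objective error | Primal iterates |
|---|---|---|---|
| $\gamma L_fK\le m$ | $\Theta(k^{-2})$ | $\Theta(k^{-1})$ | always converge |
| $m<\gamma L_fK<\infty$ | $\Theta(k^{-2\nu})$ | $\Theta(k^{-\nu})$ | can tend to infinity |
| $K=\infty$ | no uniform rate | no uniform rate | can tend to infinity |

Third, the upper bounds extend to matrices without full row rank under a growth condition. For $g=\|\cdot\|_1$ and any $B$, a small enough constant step size gives the single-loop method the rate $O(1/k^2)$. Letting $m$ grow arbitrarily slowly removes the need to know any growth constant (Corollary 3.8).

### 1.4. Organization of the paper.

Section 2 states the algorithm and Section 3 the results. Section 4 works out a total variation example, and Section 5 concludes. All proofs are in the Appendix.

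## 2. Algorithm.

> **Algorithm 1 (APDFP with constant step size and $m$ inner steps).**
> Choose $x_1=x_1^{\rm ag}$, $y_1=y_1^{\rm ag}\in\operatorname{dom}g^*$, $0<\gamma\le1/L_f$, $0<\lambda\le1/\|B\|^2$ and an integer $m\ge1$. For $k=1,2,\dots$:
>
> 1. $\theta_k=\frac2{k+1}$, $\ \tau_k=\gamma/\theta_k$, $\ x_k^{\rm md}=(1-\theta_k)x_k^{\rm ag}+\theta_kx_k$.
> 2. $v_k=x_k-\tau_k\nabla f(x_k^{\rm md})$, $\ y^0=y_k$.
> 3. For $j=1,\dots,m$: $\ y^j=\operatorname{Prox}_{\frac{\lambda}{\tau_k}g^*}\big(y^{j-1}+\frac\lambda{\tau_k}B(v_k-\tau_kB^Ty^{j-1})\big)$.
> 4. $y_{k+1}=y^m$, $\ \bar y_{k+1}=\frac1m\sum_{j=1}^my^j$, $\ x_{k+1}=v_k-\tau_kB^T\bar y_{k+1}$.
> 5. $x^{\rm ag}_{k+1}=(1-\theta_k)x_k^{\rm ag}+\theta_kx_{k+1}$, $\ y^{\rm ag}_{k+1}=(1-\theta_k)y_k^{\rm ag}+\theta_k\bar y_{k+1}$.

**Remark 2.1 (Connection with other algorithms).** For $m=1$ this is the method of [25] with $\gamma_k\equiv\gamma$. With $\theta_k\equiv1$ it is the method of [7] applied to (1.1), and the averaging in step 4 is taken from there. If $\lambda BB^T=I$, the first inner step is exact and the algorithm is NAG.

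## 3. Convergence.

Fix a saddle point $z^*=(x^*,y^*)$ and write $z_k^{\rm ag}=(x_k^{\rm ag},y_k^{\rm ag})$. Put
$$R^2=\|x_1-x^*\|^2+\|y_1-y^*\|^2,\qquad M=\lambda^{-1}I-BB^T\succeq0,\qquad\|y\|_M^2=\langle y,My\rangle .$$

**Definition 3.1.** For $\tilde z=(\tilde x,\tilde y)$ and $z=(x,y)$ in $\mathbb R^d\times\operatorname{dom}g^*$, let
$$Q(\tilde z,z)=\mathcal L(\tilde x,y)-\mathcal L(x,\tilde y).$$
A *partial primal dual gap* is the supremum of $Q(\tilde z,\cdot)$ over a bounded set containing a saddle point. The *envelope error* is
$$\mathcal E(\tilde x)=\min_x\Big\{F(x)+\frac{L_f}2\|x-\tilde x\|^2\Big\}-F^*.$$

The envelope error is finite and vanishes exactly on $X^*$. One exact proximal gradient step from $\tilde x$, with step size $1/L_f$, gives a point whose objective error is at most $\mathcal E(\tilde x)$.

**Theorem 3.2.** *For every problem (1.1) with a saddle point, Algorithm 1 has the following properties.*

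1. *The sequence $y_k$ converges to a point of $Y^*$, and $\nabla f(x_k^{\rm ag})\to\nabla f(x^*)$.*
2. *There are $\varepsilon_k\to0$ such that $Q(z_k^{\rm ag},z)\le\varepsilon_k(1+\|z\|)$ for all $z$.*

*In particular, every partial gap tends to zero and every cluster point of $x_k^{\rm ag}$ minimizes $F$. If $g$ is Lipschitz, then $F(x_k^{\rm ag})\to F^*$.*

The rate depends on the growth of the dual problem. Let $\Psi(y)=F^*-\mathcal L(x^*,y)\ge0$.

**Definition 3.3.** Condition (G) holds with constant $K<\infty$ if
$$\inf_{y'\in Y^*}\|y-y'\|_M^2\le K\big(\|B^T(y-y^*)\|^2+L_f\Psi(y)\big)\qquad\text{for all }y\in\operatorname{dom}g^*.$$
Condition (U) holds with constant $K<\infty$ if for all $y,y'\in\operatorname{dom}g^*$ there is $y''$ with
$$B^Ty''=B^Ty',\qquad g^*(y'')\le g^*(y'),\qquad\|y-y''\|_M^2\le K\|B^T(y-y')\|^2.$$

Taking $y'=y^*$ shows that (U) implies (G) with the same constant. The following cases rest on standard error bounds; compare [13].

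**Proposition 3.4.**

1. *If $B$ has full row rank, then (U) holds for every $g$, with $K$ given by (1.2).*
2. *For every $B$, (U) holds if $g$ is the support function of a polyhedron, such as a multiple of $\|\cdot\|_1$, or the indicator of a point in the range of $B$. The constant does not depend on $f$.*
3. *For every $B$, (G) holds if $g$ has a Lipschitz gradient. It also holds if $g$ is a positive multiple of $\|\cdot\|_{1,2}$ and $0\in\operatorname{ri}\partial F(x^*)$.*

The last case includes isotropic total variation. Minimizers satisfy its nondegeneracy condition for almost every linear perturbation of $f$ [12].

**Theorem 3.5.** *Assume (G) with constant $K$, and let $\nu=\min\{1,2m/(m+\gamma L_fK)\}$. There is $C$, depending only on $B,L_f,\gamma,\lambda,m,K$, such that the following hold for $k\ge2$.*

1. *$Q(z_k^{\rm ag},z^*)\le CR^2k^{-2\nu}$.*
2. *$Q(z_k^{\rm ag},z)\le CR(R+\|z-z^*\|)k^{-\nu}$ for all $z$. If $g$ is $G$-Lipschitz, then $F(x_k^{\rm ag})-F^*\le CR(R+G)k^{-\nu}$.*
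3. *If $\gamma L_fK\le m$, then $x_k^{\rm ag}$ converges to a minimizer of $F$.*
4. *If (U) holds with constant $K$, then $\mathcal E(x_k^{\rm ag})\le CR^2k^{-2\nu}$.*

These exponents and the threshold are exact for every matrix. Fix $B,L_f,\gamma,\lambda,m$. Let $\mathcal P$ be the class of data $(f,g,x_1,y_1)$ as above for which $g$ is $1$-Lipschitz and some saddle point satisfies $\|x_1-x^*\|\le1$ and $\|y_1-y^*\|\le1$. We write $a_k\asymp b_k$ if $a_k/b_k$ lies between two positive constants for all large $k$.

**Theorem 3.6.** *Let $d\ge2$ and $\lambda BB^T\ne I$. Define $K$ and $\nu$ by (1.2), with $\nu=0$ if $K=\infty$.*

1. *The worst-case errors satisfy*
$$\sup_{\mathcal P}\mathcal E(x_k^{\rm ag})\asymp k^{-2\nu},\qquad\sup_{\mathcal P}\big(F(x_k^{\rm ag})-F^*\big)\asymp k^{-\nu}.$$
*If $0<\nu<1$, a single problem in $\mathcal P$ attains both orders and has $Q(z_k^{\rm ag},z^*)\asymp k^{-2\nu}$.*
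2. *The sequence $x_k^{\rm ag}$ converges on all problems with the matrix $B$ if and only if $\gamma L_fK\le m$. Otherwise $\|x_k^{\rm ag}\|\to\infty$ on some problem in $\mathcal P$.*

When $K=\infty$, a further averaging restores a uniform rate, but only a logarithmic one. Let $H_n=\sum_{k=1}^n\theta_k\sim2\log n$.

**Proposition 3.7.** *The point $\tilde z_n=H_n^{-1}\big(z_{n+1}^{\rm ag}+\sum_{k=2}^n\theta_kz_k^{\rm ag}\big)$ always satisfies*
$$Q(\tilde z_n,z)\le\frac1{2H_n}\Big(\frac1\gamma\|x_1-x\|^2+\frac\gamma m\|y_1-y\|_M^2\Big)\qquad\text{for all }z.$$
*If $B$ does not have full row rank, then for each $n$ there is a problem in $\mathcal P$ on which every convex combination $\tilde z$ of $z_1^{\rm ag},\dots,z_{n+1}^{\rm ag}$ has $Q(\tilde z,z^*)\ge\gamma/(4m\lambda H_n)$.*

In this regime the worst-case number of iterations for a partial gap $\varepsilon$ is therefore $\exp(\Theta(1/\varepsilon))$.

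By Theorem 3.6, no constant $m$ gives acceleration for all matrices. Arbitrarily slow growth of $m$ does give it under (G).

**Corollary 3.8.** *Run Algorithm 1 with $\gamma=1/L_f$ and with $m_k$ inner steps at iteration $k$, where $m_k$ is nondecreasing, $m_k\to\infty$ and $\sum_km_k/k^2<\infty$. On every problem satisfying (G) with some constant, $Q(z_k^{\rm ag},z^*)=O(1/k^2)$. If $g$ is also Lipschitz, then $x_k^{\rm ag}$ converges to a minimizer.*

**Remark 3.9 (The recommended parameters).** For $m=1$ and $\gamma=1/L_f$, formula (1.2) gives $\nu=\min\{1,2\lambda\rho_{\min}(BB^T)\}$. With the largest $\lambda$, acceleration holds on all problems exactly when $BB^T$ has condition number at most $2$. Below the threshold the exponent is proportional to $\lambda$, so the insensitivity to $\lambda$ observed in [25] does not extend to the worst-case rate. The mechanism resembles the slowdown of stochastic approximation with steps of order $1/k$ and an overestimated modulus [19].

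**Remark 3.10 (Decreasing step sizes).** The Lipschitz assumption on $g$ can also be removed from the main theorem of [25], where it serves only to bound $\|y_k-y^*\|_M$. The hypotheses there include $(1-\theta_k)/\gamma_k\le1/\gamma_{k-1}$ and monotonicity of $\gamma_k/\theta_k$. Dividing (6.1) below by $\gamma_k$ then shows that
$$\frac2{\gamma_k}\big(\mathcal L(x_{k+1}^{\rm ag},y^*)-F^*\big)+\frac{\theta_k^2}{\gamma_k^2}\|x_{k+1}-x^*\|^2+\|y_{k+1}-y^*\|_M^2$$
is nonincreasing, which gives the required bound.

## 4. A total variation example.

The slow regime already occurs in denoising, where the iterates can be computed by hand. Let $f(x)=\frac12\|x-a\|^2$, $\gamma=m=1$, $x_1=a$ and $y_1=0$. Induction gives $x_k^{\rm ag}=a-B^Ty_k=v_k-\tau_kB^Ty_k$. Hence, for all $g$ and $B$,
$$y_{k+1}=\operatorname{Prox}_{\lambda\theta_kg^*}\big(y_k+\lambda\theta_kB(a-B^Ty_k)\big).$$
This is the dual proximal gradient method with steps $2\lambda/(k+1)$. On the same problem, PDFP is that method with the constant step $\lambda$.

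Let $B$ be the forward difference matrix on $512$ samples, $\lambda=1/4$ and $g=\|\cdot\|_1$. Take $a=B^Ty^*$, where $y^*$ is an eigenvector of $BB^T$ for its smallest eigenvalue and $\|y^*\|_\infty\le1$. The solution is $x^*=0$. The dual iterates stay on the segment from $0$ to $y^*$, and
$$x^{\rm ag}_{k+1}=\prod_{j=1}^k(1-\varrho\theta_j)\,a,\qquad\varrho=\sin^2(\pi/1024)\approx9.41\cdot10^{-6}.$$
PDFP gives $(1-\varrho)^ka$ and halves the error within $74{,}000$ iterations. The product above is at least $1-2\varrho\log(k+1)$, so APDFP needs more than $10^{10000}$ iterations to do the same.

## 5. Conclusions.

With a constant step size, APDFP drives the partial gap to zero on every convex problem that has a saddle point. For a given matrix, the number $\gamma L_fK/m$ determines the worst-case exponent. If it is at most one, the method is accelerated and its iterates converge. If it exceeds one, both properties fail on some problems. The dependence of the constant in Theorem 3.5 on $K$ has not been optimized. For $m>1$, the variant that uses the last inner iterate instead of the average is not covered.

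## 6. Appendix.

We abbreviate $w_k=x_k^{\rm ag}$ and $p_k=x_k^{\rm md}$, and put
$$\mu=\gamma/m,\qquad\omega_k=\theta_k^2/\gamma,\qquad A_k=k(k+1)/2.$$
Then $A_k(1-\theta_k)=A_{k-1}$ and $A_k\theta_k=k$. Consequently $z_{n+1}^{\rm ag}=A_n^{-1}\sum_{k\le n}k\,(x_{k+1},\bar y_{k+1})$. The constant $C$ may change from line to line.

In Sections 6.1–6.3 we assume $L_f=1$. This is achieved by dividing $f$, $g$ and the dual iterates by $L_f$ and multiplying $\gamma$ by $L_f$, which leaves the primal iterates and $K$ unchanged. We use the standard inequality [20, Theorem 2.1.5]
$$f(u)\ge f(v)+\langle\nabla f(v),u-v\rangle+\tfrac12\|\nabla f(u)-\nabla f(v)\|^2.\tag{$*$}$$

### 6.1. Basic estimates.

For $k\ge2$ define
$$\xi_k=\nabla f(w_k)+B^T\bar y_k,\qquad T_k=\gamma\|\xi_k\|^2+\frac{\mu}{m\lambda}\|y_k-\bar y_k\|^2.$$
The next lemma refines the one-step estimate of [25]. As in [10], it keeps the gradient terms of $(*)$. It concerns a single iteration, so it remains valid when $\gamma$ and $m$ vary with $k$, and for any $\theta_k\in(0,1]$.

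**Lemma 6.1.** *For all $x$, all $y\in\operatorname{dom}g^*$ and all $k\ge1$,*
$$\begin{aligned}&2\big[\mathcal L(w_{k+1},y)-(1-\theta_k)\mathcal L(w_k,y)-\theta_k\mathcal L(x,\bar y_{k+1})\big]+T_{k+1}+\theta_k(1-\theta_k)\|\nabla f(w_k)-\nabla f(x)\|^2\\&\qquad\le\omega_k\big(\|x_k-x\|^2-\|x_{k+1}-x\|^2\big)+\mu\big(\|y_k-y\|_M^2-\|y_{k+1}-y\|_M^2\big).\end{aligned}\tag{6.1}$$

*Proof.* Write $\theta=\theta_k$, $\tau=\tau_k$, $\bar y=\bar y_{k+1}$, $a=\nabla f(p_k)$, $u=a+B^T\bar y$ and $\Delta=a-\nabla f(w_{k+1})$. Then
$$x_{k+1}=x_k-\tau u,\qquad w_{k+1}=p_k-\gamma u,\qquad u-\Delta=\xi_{k+1}.$$
Apply $(*)$ to the pairs $(w_k,p_k)$ and $(x,p_k)$, with weights $1-\theta$ and $\theta$, and also to $(p_k,w_{k+1})$. This gives
$$\begin{aligned}(1-\theta)f(w_k)+\theta f(x)&\ge f(p_k)+\theta\langle a,x-x_k\rangle+\tfrac{\theta(1-\theta)}2\|\nabla f(w_k)-\nabla f(x)\|^2,\\ f(p_k)&\ge f(w_{k+1})+\gamma\langle a-\Delta,u\rangle+\tfrac12\|\Delta\|^2.\end{aligned}$$
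We also have $\theta\langle a,x-x_k\rangle+\gamma\langle a,u\rangle=\theta\langle u-B^T\bar y,x-x_{k+1}\rangle$ and
$$2\theta\langle u,x-x_{k+1}\rangle=\omega_k\big(\|x_{k+1}-x\|^2-\|x_k-x\|^2\big)+\gamma\|u\|^2.$$
Since $\gamma\le1$, we have $\gamma\|u\|^2-2\gamma\langle\Delta,u\rangle+\|\Delta\|^2\ge\gamma\|\xi_{k+1}\|^2$. Combining these facts,
$$\begin{aligned}&2\big[f(w_{k+1})-(1-\theta)f(w_k)-\theta f(x)\big]+2\theta\langle B^T\bar y,x_{k+1}-x\rangle+\gamma\|\xi_{k+1}\|^2\\&\qquad+\theta(1-\theta)\|\nabla f(w_k)-\nabla f(x)\|^2\le\omega_k\big(\|x_k-x\|^2-\|x_{k+1}-x\|^2\big).\end{aligned}\tag{6.2}$$

For the dual part let $x^j=v_k-\tau B^Ty^j=x_{k+1}-\tau B^T(y^j-\bar y)$. Step 3 says that $Bx^j-\tau M(y^j-y^{j-1})\in\partial g^*(y^j)$. Hence
$$g^*(y^j)-g^*(y)\le\langle Bx^j,y^j-y\rangle+\tfrac\tau2\big(\|y^{j-1}-y\|_M^2-\|y^j-y\|_M^2-\|y^j-y^{j-1}\|_M^2\big).$$
Average over $j$, use the convexity of $g^*$, and multiply by $2\theta$:
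$$\begin{aligned}&2\theta\big[g^*(\bar y)-g^*(y)-\langle Bx_{k+1},\bar y-y\rangle\big]+\mu\sum_{j=1}^m\big(2\|B^T(y^j-\bar y)\|^2+\|y^j-y^{j-1}\|_M^2\big)\\&\qquad\le\mu\big(\|y_k-y\|_M^2-\|y_{k+1}-y\|_M^2\big).\end{aligned}$$
We have $\|y^m-\bar y\|_M^2\le m\sum_j\|y^j-y^{j-1}\|_M^2$ and $M+BB^T=I/\lambda$. So the sum on the left is at least $\|y^m-\bar y\|^2/(m\lambda)$. Adding (6.2) proves the lemma. ∎

Put $\Phi(x)=\mathcal L(x,y^*)-F^*\ge0$ and
$$\Phi_k=\Phi(w_k),\qquad b_k=\nabla f(w_k)-\nabla f(x^*),\qquad\Psi_k=\Psi(\bar y_k).$$
Since $B^Ty^*=-\nabla f(x^*)$ on all of $X^*\times Y^*$, neither $\Phi_k$ nor $b_k$ depends on the choice of saddle point. Moreover
$$\|b_k\|^2\le2\Phi_k,\qquad \xi_k=b_k+B^T(\bar y_k-y^*),\qquad\|b_k+B^T(y_k-y^*)\|^2\le CT_k,\tag{6.3}$$
where the first inequality is $(*)$. For a saddle point $z^\circ=(x^\circ,y^\circ)$ and $k\ge2$, let
$$V_k(z^\circ)=2\Phi_k+\omega_{k-1}\|x_k-x^\circ\|^2+\mu\|y_k-y^\circ\|_M^2,\qquad\Psi_k^\circ=F^*-\mathcal L(x^\circ,\bar y_k)\ge0 .$$

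**Lemma 6.2.** *We have $V_2(z^*)+T_2+2\Psi_2\le CR^2$. For $k\ge2$,*
$$\begin{aligned}V_{k+1}(z^\circ)+T_{k+1}+2\theta_k\Psi^\circ_{k+1}\le{}&2(1-\theta_k)\Phi_k+(1-\tfrac{\theta_k}2)^2\omega_{k-1}\|x_k-x^\circ\|^2\\&+\mu\|y_k-y^\circ\|_M^2-\theta_k(1-\theta_k)\|b_k\|^2.\end{aligned}\tag{6.4}$$
*In particular $V_k(z^\circ)$ is nonincreasing. Furthermore, for all $z$,*
$$Q(z_{n+1}^{\rm ag},z)\le C\big(R+\|z-z^*\|\big)\Big(\frac Rn+\frac1{A_n}\sum_{k=1}^nk\|y_k-y_{n+1}\|_M\Big).\tag{6.5}$$

*Proof.* The first two claims are (6.1) at a saddle point, since $\theta_1=1$ and $\omega_k=(1-\theta_k/2)^2\omega_{k-1}$.

For (6.5), multiply (6.1) by $A_k$ and sum. Use the concavity of $\mathcal L(x,\cdot)$ and summation by parts, noting that $A_k\omega_k=\frac{2k}{\gamma(k+1)}$ has increments $1/(\gamma A_k)$. The result is
$$2A_nQ(z_{n+1}^{\rm ag},z)\le\sum_{k=1}^n\frac{\|x_k-x\|^2-\|x_{n+1}-x\|^2}{\gamma A_k}+\mu\sum_{k=1}^nk\big(\|y_k-y\|_M^2-\|y_{n+1}-y\|_M^2\big).$$
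The bound $V_k(z^*)\le CR^2$ gives $\|x_k-x^*\|\le CRk$ and $\|y_k-y^*\|_M\le CR$. The numerator in the first sum is at most $\|x_k-x^*\|^2+2\|x-x^*\|\|x_k-x_{n+1}\|$. So that sum is at most $CRn(R+\|x-x^*\|)$. Each difference in the second sum is at most $C(R+\|y-y^*\|)\|y_k-y_{n+1}\|_M$. ∎

### 6.2. Proofs of Theorem 3.2 and Proposition 3.4.

**Proof of Theorem 3.2.** Summing (6.4) at $z^*$ shows that $T_k\to0$ and
$$\sum_{k\ge2}\theta_k\big(\Phi_k+\Psi_k+\omega_{k-1}\|x_k-x^*\|^2\big)<\infty .$$
Since $\sum\theta_k=\infty$, the expression in parentheses tends to zero along a subsequence.

Both $\|y_k-y^*\|_M$ and, by (6.3), $\|B^T(y_k-y^*)\|$ are bounded. As $M+BB^T=I/\lambda$, the sequence $y_k$ is bounded. Refine the subsequence so that $y_k\to y^\circ$. Along it, $\bar y_k\to y^\circ$ and $b_k\to0$. Thus $B^Ty^\circ=B^Ty^*$ by (6.3), and $\Psi(y^\circ)=0$ by lower semicontinuity. These two facts say that $z^\circ=(x^*,y^\circ)$ is a saddle point.

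The nonincreasing sequence $V_k(z^\circ)$ tends to zero along the subsequence, so it tends to zero. Therefore $\|y_k-y^\circ\|_M\to0$ and $b_k\to0$. By (6.3), also $B^T(y_k-y^\circ)\to0$. This proves part 1, and part 2 follows from (6.5).

Finally, $\mathcal L(w_k,y)-F^*\le Q(z_k^{\rm ag},(x^*,y))$. A cluster point $w$ of $w_k$ thus satisfies $\mathcal L(w,y)\le F^*$ for all $y$, which means $F(w)\le F^*$. If $g$ is Lipschitz, then $\operatorname{dom}g^*$ is bounded, and taking the supremum over $y$ gives $F(w_k)\to F^*$. ∎

**Proof of Proposition 3.4.** In part 1 take $y''=y'$.

In part 2, suppose first that $g^*$ is the indicator of a polyhedron $Y$. By Hoffman's theorem [14], the distance to the solution set of a feasible linear system is at most a constant times the residual, and the constant does not depend on the right-hand side. Apply this to the system $y''\in Y$, $B^Ty''=B^Ty'$. If instead $g$ is the indicator of a point in the range of $B$, then $g^*$ is constant on $y'+\ker B^T$. Let $y''$ be the projection of $y$ onto this affine space.

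In part 3, if $g$ is smooth, then $\Psi$ is strongly convex and (G) follows. Now let $g(u)=\beta\sum_i\|u_i\|$, and put $u=Bx^*$. On the bounded set $\operatorname{dom}g^*$ we have $\Psi(y)=\sum_i(\beta\|u_i\|-\langle u_i,y_i\rangle)$. For $u_i\ne0$,
$$\Big\|y_i-\beta\frac{u_i}{\|u_i\|}\Big\|^2\le\frac{2\beta}{\|u_i\|}\big(\beta\|u_i\|-\langle u_i,y_i\rangle\big).$$
So $\operatorname{dist}(y,\partial g(u))^2$ is at most a constant times $\Psi(y)$. The set $Y^*$ is the intersection of $\partial g(u)$ with the affine space $y^*+\ker B^T$. By nondegeneracy, this affine space meets $\operatorname{ri}\partial g(u)$. In that situation, on bounded sets, the distance to the intersection is at most a constant times the sum of the distances to the two sets [2]. This gives (G). ∎

### 6.3. Proofs of Theorem 3.5 and Corollary 3.8.

**Proof of Theorem 3.5.**

*Step 1 (Contraction).* Fix $x^\circ\in X^*$ and put
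$$Y_k=\mu\inf_{y^\circ\in Y^*}\|y_k-y^\circ\|_M^2,\qquad V_k=2\Phi_k+\omega_{k-1}\|x_k-x^\circ\|^2+Y_k .$$
Take the infimum over $y^\circ$ in (6.4). Using $\nu\le1$ and $\|b_k\|^2\le2\Phi_k$, we obtain
$$V_{k+1}+T_{k+1}+2\theta_k\Psi_{k+1}^\circ\le(1-\nu\theta_k+\theta_k^2)V_k+\theta_k\big[\nu Y_k-(2-\nu)\|b_k\|^2\big].\tag{6.6}$$

Let $Z_k=\big(\mu K(\|b_k\|^2+\Psi_k)\big)^{1/2}$. Condition (G) at $\bar y_k$, the identity in (6.3), and the Cauchy–Schwarz inequality give
$$\sqrt{Y_k}\le Z_k+\sqrt{\mu K}\,\|\xi_k\|+\sqrt{\mu/\lambda}\,\|y_k-\bar y_k\|\le Z_k+\sqrt{(K+m)T_k}.$$
Hence
$$Y_k\le Z_k^2+2\sqrt{Y_k}\big(\sqrt{Y_k}-Z_k\big)\le Z_k^2+2\sqrt{(K+m)T_kY_k}.$$
The definition of $\nu$ gives $\nu\mu K\le2-\nu$. So the last term of (6.6) is at most
$$(2-\nu)\theta_k\Psi_k+\tfrac12T_k+2(K+m)\theta_k^2Y_k .$$
Set $\rho_k=1-\nu\theta_k+(1+2K+2m)\theta_k^2$. For $k\ge7$ we have $\theta_k\le1/4$ and $\rho_k\ge1-\nu/4$. It follows that
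$$V_{k+1}+T_{k+1}+2\theta_k\Psi^\circ_{k+1}\le\rho_k(V_k+T_k)+(2-\nu)\theta_k\Psi_k.\tag{6.7}$$

*Step 2 (Parts 1 and 2).* Take $x^\circ=x^*$ and let $W_k=V_k+T_k+2\theta_{k-1}\Psi_k$. Since $2\rho_k\theta_{k-1}\ge(2-\nu/2)\theta_k$, inequality (6.7) gives
$$W_{k+1}+\tfrac\nu2\theta_k\Psi_k\le\rho_kW_k\qquad(k\ge7).$$
We have $\prod_{j=7}^k\rho_j\asymp k^{-2\nu}$, and Lemma 6.2 bounds $W_2,\dots,W_7$ by $CR^2$. Dividing by the product and summing, we find
$$W_k\le CR^2k^{-2\nu},\qquad\sum_{k\ge2}k^{2\nu-1}\Psi_k\le CR^2.\tag{6.8}$$
By convexity, $Q(z_{n+1}^{\rm ag},z^*)\le\Phi_{n+1}+A_n^{-1}\sum_{k\le n}k\Psi_{k+1}$. Part 1 follows, because $k\le n^{2-2\nu}k^{2\nu-1}$ for $k\le n$.

Let $2\le k\le n$ and $y^\circ\in Y^*$. Both $\mu\|y_k-y^\circ\|_M^2$ and $\mu\|y_{n+1}-y^\circ\|_M^2$ are at most $V_k(x^*,y^\circ)$. Taking the infimum over $y^\circ$ gives
$$\|y_k-y_{n+1}\|_M\le2\sqrt{V_k/\mu}\le CRk^{-\nu}.$$
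Inserting this into (6.5) proves the first claim of part 2. For the second, take $z=(x^*,y)$ with $y\in\partial g(Bw_k)$.

*Step 3 (Part 3).* Here $\nu=1$. For any $x^\circ\in X^*$, inequality (6.7) shows that $U_k=k^2(V_k+T_k)$ satisfies
$$U_{k+1}\le(1+Ck^{-2})U_k+Ck\Psi_k .$$
By (6.8), $U_k$ converges. Now $U_k$ equals $\frac4\gamma\|x_k-x^\circ\|^2$ plus nonnegative terms that do not depend on $x^\circ$. In particular $x_k$ and $w_k$ are bounded.

We finish with the comparison argument of Jang and Ryu [15], also used in [10]. Let $x'$ and $x''$ be cluster points of $w_k$. They lie in $X^*$ by Theorem 3.2. Subtracting the two corresponding sequences $U_k$ shows that $\langle x_k,x'-x''\rangle$ converges. Its weighted averages $\langle w_k,x'-x''\rangle$ then converge too. Therefore $\langle x',x'-x''\rangle=\langle x'',x'-x''\rangle$, so $x'=x''$.

*Step 4 (Part 4).* Fix $y'\in\operatorname{dom}g^*$, and put $s=B^T(y'-y^*)$ and $s_k=B^T(y_k-y^*)$. Let
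$$\mathcal Y=\{y'':B^Ty''=B^Ty',\ g^*(y'')\le g^*(y')\},\qquad D_k=\mu\inf_{y''\in\mathcal Y}\|y_k-y''\|_M^2 .$$
Condition (U) gives $D_k\le\mu K\|s_k-s\|^2$.

The square bracket in (6.1) does not decrease when $y'$ is replaced by a point of $\mathcal Y$. So (6.1) holds at $(x^*,y')$ with $D_k-D_{k+1}$ as its last term. Multiply by $A_k$, sum, and use $\mathcal L(x^*,\cdot)\le F^*$. With $T_1=0$, this gives
$$2A_n\big(\mathcal L(w_{n+1},y')-F^*\big)\le\sum_{k=1}^n\frac{\|x_k-x^*\|^2}{\gamma A_k}+\sum_{k=1}^nJ_k+\mu K\sum_{k=1}^nk\big(2\|s_k\|\|s\|+\|s\|^2\big),$$
where
$$J_k=k\mu K\|s_k\|^2-k(1-\theta_k)\|b_k\|^2-A_{k-1}T_k .$$
By (6.3) and (6.8), each of $\|x_k-x^*\|^2/A_k$, $\|s_k\|^2$ and $\|b_k\|^2$ is at most $CR^2k^{-2\nu}$. So the first sum is at most $CR^2n^{2-2\nu}$, and the third is at most $CR^2n^{2-2\nu}+Cn^2\|s\|^2$.

If $\nu<1$, then $\sum_{k\le n}J_k\le CR^2n^{2-2\nu}$ directly. If $\nu=1$, then $\mu K\le1$, and for $k\ge2$ the last bound in (6.3) gives
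$$J_k\le2\|b_k\|^2+2k\|s_k\|\|s_k+b_k\|-A_{k-1}T_k\le C\big(\|b_k\|^2+\|s_k\|^2\big).$$
Thus $\sum_kJ_k\le CR^2$. In both cases, with $w=w_{n+1}$ and a constant $C_1>0$,
$$\sup_{y'}\big\{\mathcal L(w,y')-F^*-C_1\|B^T(y'-y^*)\|^2\big\}\le CR^2n^{-2\nu}.$$

By duality for the proximal problem of $g\circ B$, the left side equals
$$\min_x\Big\{\Phi(w)+\big[g(Bx)-g(Bx^*)-\langle y^*,B(x-x^*)\rangle\big]+\frac1{4C_1}\|x-w\|^2\Big\}.$$
There is no duality gap, since this problem is coercive. All three terms are nonnegative, so each is at most $CR^2n^{-2\nu}$ at the minimizer $\hat x$. The error $F(\hat x)-F^*$ is the square bracket plus $\Phi(\hat x)$. Smoothness and (6.3) give $\Phi(\hat x)\le2\Phi(w)+\|\hat x-w\|^2$. Using $\hat x$ in the definition of $\mathcal E(w)$ proves part 4. ∎

**Proof of Corollary 3.8.** Let $\mu_k=\gamma/m_k$, and define $V_k$, $Y_k$ and $T_k$ with $\mu_{k-1}$ and $m_{k-1}$. Since $\mu_k\le\mu_{k-1}$, inequality (6.4) still holds. Once $m_{k-1}\ge K$, Step 1 gives (6.7) with $\nu=1$ and
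$$\rho_k=1-\theta_k+(1+2K+2m_{k-1})\theta_k^2.$$
The summability assumption gives $\prod_{j\le k}\rho_j\asymp k^{-2}$, so the proof of part 1 applies.

If $g$ is Lipschitz, the dual terms in the $A_k$-weighted sum of (6.1) add up to at most $\sum_{k\le n}k\mu_k\|y_k-y\|_M^2=o(n^2)$, uniformly for $y\in\operatorname{dom}g^*$. Hence $F(w_k)\to F^*$, and Step 3 applies. ∎

### 6.4. Proofs of Theorem 3.6 and Proposition 3.7.

From now on $L_f$ is arbitrary. Let $e\in\mathbb R^r$ be a unit vector such that $\sigma=\|B^Te\|$ satisfies $0<\lambda\sigma^2<1$. Choose orthonormal coordinates $x^{(1)},x^{(2)},\dots$ whose first axis is $B^Te/\sigma$. Take
$$g(u)=|\langle e,u\rangle|,\qquad\text{so that}\qquad g(Bx)=\sigma|x^{(1)}|.$$
Then $g^*$ is the indicator of $[-1,1]e$, and we identify dual iterates with scalars. Put
$$q=1-\lambda\sigma^2,\qquad\Lambda=\frac q{m(1-q)},\qquad\bar q=\frac1m\sum_{j=1}^mq^j=\Lambda(1-q^m),\qquad\alpha=\frac{1-\bar q}{1-q^m}.$$
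Note that $0<\alpha\le1$ and $\Lambda+\alpha=1/(1-q^m)>1$. If $K<\infty$ we choose $\sigma^2=\rho_{\min}(BB^T)$, so that $\Lambda=K/m$.

An inner step is $y^j=qy^{j-1}+(1-q)\hat y_k$ with $\hat y_k=v_k^{(1)}/(\tau_k\sigma)$, followed by clipping to $[-1,1]$. Without clipping,
$$y_{k+1}=q^my_k+(1-q^m)\hat y_k,\qquad\bar y_{k+1}=(1-\alpha)y_k+\alpha y_{k+1},$$
$$\theta_kx_{k+1}^{(1)}=\gamma\sigma\bar q\,(\hat y_k-y_k)=\gamma\sigma\Lambda(y_{k+1}-y_k).\tag{6.9}$$

We first study this unclipped iteration, started from $x_1^{(1)}=0$ and $y_1=1$. Suppose that $\gamma\,\partial_1f(p_k)=h_kp_k^{(1)}$ with $h_k\in(0,1]$. Define
$$u_k=-\frac{w_k^{(1)}}{\gamma\sigma},\qquad\pi_k=-\frac{p_k^{(1)}}{\gamma\sigma},\qquad P_k=\Lambda y_k+u_k .$$
Then $\pi_k=u_k+\frac{k-2}{k+1}(u_k-u_{k-1})$ for $k\ge2$, and $u_{k+1}=(1-h_k)\pi_k+\bar y_{k+1}$. Using (6.9) and eliminating $y_k$, we get
$$P_{k+1}=P_k-\theta_ku_k,\qquad(\Lambda+\alpha)u_{k+1}=P_k+\Lambda(1-h_k)\pi_k-(1-\alpha+\alpha\theta_k)u_k.\tag{6.10}$$

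Let $\varrho(h)=1/(1+\Lambda h)$. System (6.10) has one slowly decaying mode, and the next lemma shows that it can be excited. The asymptotic part of the proof is of Levinson type; compare [4].

**Lemma 6.3.** *Let $\bar h\in(0,1]$, $\varrho=\varrho(\bar h)$ and $\varepsilon>0$. There are $h'\in(0,\bar h)$, $\eta\in(0,h')$ and $n$ with the following property. Suppose that $h_k\in[h'-\eta,\bar h]$ for all $k$ and that $|(h_k-h')\pi_k|\le\eta$ for $k<n$. Then for $k\ge n$,*
$$P_k\ne0,\qquad|u_k/P_k-\varrho|\le\varepsilon,\qquad|\pi_k/P_k-\varrho|\le\varepsilon.\tag{6.11}$$
*If in addition $h_k=\bar h$ for all large $k$, then $|u_k|\asymp k^{-2\varrho}$.*

*Proof.* *Step 1 (The other modes contract).* For a reference value $h$, let
$$\zeta_k=\big(u_k-\varrho(h)P_k,\ u_{k-1}-\varrho(h)P_k\big).$$
In (6.10), replace $\theta_k$ by $0$, $\frac{k-2}{k+1}$ by $1$, and $h_k$ by $h$. Then $P_k$ is constant, and $\zeta_k$ evolves by the companion matrix of
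$$\chi(t)=(\Lambda+\alpha)t^2+\big(1-\alpha-2\Lambda(1-h)\big)t+\Lambda(1-h).$$
For $h\in(0,1]$ we have $0\le\Lambda(1-h)<\Lambda+\alpha$ and
$$\chi(1)=1+\Lambda h>0,\qquad\chi(-1)=(\Lambda+\alpha-1)+\alpha+3\Lambda(1-h)>0.$$
So both roots lie in the open unit disc. Hence there are a norm $|\cdot|$ on $\mathbb C^2$ and a number $\kappa<1$ such that the actual system satisfies
$$P_{k+1}=(1-\varrho(h)\theta_k)P_k-\theta_k\zeta_k^{(1)},\qquad|\zeta_{k+1}|\le\kappa|\zeta_k|+C\big(\theta_k+|h_k-h|\big)\big(|P_k|+|\zeta_k|\big).\tag{6.12}$$
The norm and the constants can be kept fixed for $h$ in a small complex neighborhood of any point of $(0,1]$.

Let $\delta_k=|\zeta_k|/|P_k|$ and fix $D>0$. If $k$ is large, $P_k\neq0$ and $\delta_k\le D$, then $P_{k+1}\ne0$ and
$$\delta_{k+1}\le\kappa\delta_k+C_D\big(\theta_k+|h_k-h|\big).\tag{6.13}$$
Suppose that $\delta_k$ stays bounded and $h_k=h$ eventually. Then (6.13) gives $\delta_k=O(1/k)$, so $P_{k+1}/P_k=1-\varrho(h)\theta_k+O(k^{-2})$. Consequently
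$$k^{2\varrho(h)}P_k\ \text{ has a nonzero limit, and }\ u_k/P_k\to\varrho(h).\tag{6.14}$$

*Step 2 (Constant curvature).* Let $h_k\equiv h$, with $h$ in one of the complex neighborhoods above. Put $\hat P_k=k^{2\varrho(h)}P_k$ and $\hat\zeta_k=k^{1+2\varrho(h)}\zeta_k$. For large $k$, uniformly in $h$, (6.12) gives
$$|\hat P_{k+1}-\hat P_k|\le C_2k^{-2}\big(|\hat P_k|+|\hat\zeta_k|\big),\qquad|\hat\zeta_{k+1}|\le\kappa'|\hat\zeta_k|+C_2|\hat P_k|,$$
with constants $\kappa'<1$ and $C_2$. The quantity $\max\{|\hat P_k|,(1-\kappa')|\hat\zeta_k|/C_2\}$ therefore grows by a factor of at most $1+O(k^{-2})$ per step. It is bounded, so $\hat P_k$ converges uniformly to a limit $\Gamma(h)$. Each $P_k$ is a polynomial in $h$. Thus $\Gamma$ is holomorphic near every point of $(0,1]$.

We claim that $\Gamma(1)\ne0$. For $h=1$ we have $\hat y_k=(1-\theta_k)u_k$. Both $y_{k+1}$ and $u_{k+1}=\bar y_{k+1}$ are convex combinations of $y_k$ and $\hat y_k$, so they are nonnegative. Hence $0\le u_k\le P_k$, $P_2=\Lambda$, and $P_{k+1}\ge P_k/3$ for $k\ge2$. So $\delta_k$ is bounded, and (6.14) proves the claim. It follows that the zeros of $\Gamma$ in $(0,1]$ are isolated. If $\Gamma(h)\ne0$, then $u_k/P_k$ and $u_{k-1}/P_k$ both tend to $\varrho(h)$.

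*Step 3 (Perturbation).* Use the reference value $\bar h$. Choose $D>0$ so small that $\delta_k\le D$ implies (6.11). By (6.13), there are $\eta_0\in(0,\bar h)$ and $k_0$ such that the bound $\delta_k\le D$ is preserved whenever $k\ge k_0$ and $|h_k-\bar h|\le\eta_0$.

By Step 2 we can choose $h'\in(\bar h-\eta_0/2,\bar h)$ with $\Gamma(h')\neq0$, so close to $\bar h$ that the trajectory with $h_k\equiv h'$ has $\delta_n<D$ at some $n\ge k_0$. A general trajectory obeys the same recursion with additive perturbations proportional to $(h_k-h')\pi_k$. If $\eta\le\eta_0/2$ is small enough, it also has $\delta_n<D$. Then $\delta_k\le D$ for all $k\ge n$, which gives (6.11). The last assertion follows from (6.14). ∎

The dual iterates of these trajectories are bounded, including the inner ones. Replacing $f(x)$ by $t^2f(x/t)$ and multiplying the initial data by $t$ multiplies the unclipped trajectory by $t$. For small $t>0$ no clipping occurs. So the trajectories of Lemma 6.3 are, up to scale, trajectories of Algorithm 1 on problems in $\mathcal P$.

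**Proof of Theorem 3.6.** For $K<\infty$, the upper bounds and the convergence statement follow from Proposition 3.4 and Theorem 3.5. For $K=\infty$, the upper bounds follow from (6.5) and $\mathcal E\le F-F^*$.

Each problem below satisfies $F(x)-F^*\ge\sigma|x^{(1)}|/2$. This implies
$$\mathcal E(w)\ge\min\big\{\sigma|w^{(1)}|/4,\ L_f|w^{(1)}|^2/8\big\}.$$
For the lower bounds in part 1 it is therefore enough to estimate $|w_k^{(1)}|$ from below.

*Step 1 (The case $0<\nu<1$).* Let $\bar h=\gamma L_f$, so that $2\varrho=\nu$. Apply Lemma 6.3 with $\varepsilon=\varrho/2$. Take $f(x)=\varphi(x^{(1)})$, where $\varphi(0)=0$ and
$$\gamma\varphi'(t)=h't+(\bar h-h')\max\{-\delta,\min\{t,\delta\}\}.$$
This function is convex and $L_f$-smooth, and $(0,0)$ is a saddle point. We have $h_k\in[h',\bar h]$ and $|(h_k-h')p_k^{(1)}|\le\delta$, so the lemma applies for small $\delta>0$.

By (6.10) and (6.11), $P_k\to0$ and $\pi_k\to0$. Hence $h_k=\bar h$ eventually, and $|w_k^{(1)}|\asymp k^{-\nu}$. Also $Q(z_k^{\rm ag},z^*)=f(w_k)\asymp k^{-2\nu}$.

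*Step 2 (The case $\nu=1$).* Fix a large $n$. Let $\epsilon=1/(\gamma n^2)$, $x_1=0$, $y_1=0$ and
$$f(x)=-\epsilon x^{(2)}+\frac{L_f}4\big(x^{(1)}+x^{(2)}-\ell\big)_+^2 ,$$
with $\ell$ chosen below. While the quadratic term is inactive, the first coordinate and the dual variable stay at zero. Induction then gives $p_k^{(2)}-p_{k-1}^{(2)}=\gamma\epsilon(k+2)/4$ for $k\ge2$. Let $\ell\le1/4$ be the value of $p_{n-1}^{(2)}$ in this motion.

The quadratic term first becomes active at iteration $n$, where
$$\partial_1f(p_n)=L_f(n+2)/(8n^2).$$
No clipping occurs for large $n$, and (6.9) gives
$$|w_{n+1}^{(1)}|=\gamma\bar q\,\partial_1f(p_n)\ge\gamma\bar qL_f/(8n).$$
A saddle point is $x^*=(0,\ell+2\epsilon/L_f,0,\dots,0)$, $y^*=-\epsilon/\sigma$. For large $n$ the problem lies in $\mathcal P$ and $|y^*|\le1/2$. Hence $F(x)-F^*\ge F(x)-\mathcal L(x,y^*)\ge\sigma|x^{(1)}|/2$.

*Step 3 (The case $\nu=0$).* Here $B^T$ is nonzero and has a nontrivial kernel. For large $n$ we can therefore choose $e$ with $\sigma^2=1/(2m\lambda n^2)$. Take $f=0$, $x_1=0$ and $y_1=1$.

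All dual iterates lie in $[-1,1]$, so $|v_k^{(1)}-\tau_k\sigma y^{j-1}|\le\sigma k\tau_k$. An inner step of iteration $k$ thus changes the dual variable by at most $\lambda\sigma^2k$. The total change in $n$ iterations is at most $1/2$, so all these dual iterates are at least $1/2$. This gives $x_{k+1}^{(1)}\le-\gamma\sigma k^2/8$ for $k\le n$. Averaging, we obtain
$$\sigma|w_{n+1}^{(1)}|\ge\frac{\gamma\sigma^2n^2}{16}=\frac\gamma{32m\lambda}.$$
This completes the proof of part 1.

*Step 4 (Divergence).* Suppose $\gamma L_fK>m$, and let $\bar h=\gamma L_f$. Then $\varrho=\varrho(\bar h)<1/2$; if $K=\infty$, we choose $e$ with $\sigma$ small enough for this to hold. Apply Lemma 6.3 with $\varepsilon<\min\{\varrho,\frac12-\varrho\}$.

Put $\psi(t)=\delta(2-\exp(-t))$ and $\beta=\gamma/h'$, and define
$$f(x)=\min_{s\in\mathbb R,\ t\ge0}\Big\{\frac{s^2}{2\psi(t)}+\frac{(s-x^{(1)})^2+(t-x^{(2)})^2}{2\beta}\Big\}.$$
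The function $s^2/(2\psi(t))$ is convex on $t\ge0$, because $\psi$ is positive and concave there. Its Moreau envelope $f$ is convex, with a gradient that is Lipschitz with constant $1/\beta\le L_f$. Start from $x_1=(0,1,0,\dots,0)$ and $y_1=1$. The pair $(x_1,0)$ is a saddle point.

For $x^{(2)}>0$, the minimizing $t$ satisfies $t=x^{(2)}-\beta\,\partial_2f(x)\ge x^{(2)}$, and
$$\partial_1f(x)=\frac{x^{(1)}}{\beta+\psi(t)},\qquad\partial_2f(x)=-\frac{(x^{(1)})^2\,\psi'(t)}{2(\beta+\psi(t))^2}.$$
Since $x_{k+1}^{(2)}=x_k^{(2)}-\tau_k\partial_2f(p_k)$, the sequence $x_k^{(2)}$ is nondecreasing, and these formulas apply at every $p_k$. Thus $h_k\in[\gamma/(\beta+2\delta),h']$, and Lemma 6.3 applies for small $\delta>0$. By (6.10) and (6.11), $\pi_k$ is bounded, and $|\pi_k|\ge c\,k^{-2(\varrho+\varepsilon)}\ge c/k$ for large $k$ and some $c>0$.

Suppose that $x_k^{(2)}$ were bounded. Then the minimizers $t$ at the points $p_k$ would be bounded, and $\psi'(t)$ would be bounded away from zero. The increments of $x_k^{(2)}$ would be at least a positive multiple of $\tau_k\pi_k^2$, hence of $1/k$, which is a contradiction. So $x_k^{(2)}\to\infty$, and its weighted averages $w_k^{(2)}$ tend to infinity as well. ∎

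**Proof of Proposition 3.7.** By the concavity of $\mathcal L(x,\cdot)$, the square bracket in (6.1) is at least $Q(z_{k+1}^{\rm ag},z)-(1-\theta_k)Q(z_k^{\rm ag},z)$. Sum (6.1) without weights. Since $\omega_k$ decreases and $\omega_1=1/\gamma$,
$$2\Big[Q(z_{n+1}^{\rm ag},z)+\sum_{k=2}^n\theta_kQ(z_k^{\rm ag},z)\Big]\le\frac1\gamma\|x_1-x\|^2+\mu\|y_1-y\|_M^2 .$$
The convexity of $Q(\cdot,z)$ gives the upper bound.

For the lower bound, take a unit vector $e\in\ker B^T$ and let $\delta=\gamma/(2m\lambda H_n)$. Choose $f=0$, $g(u)=(\langle e,u\rangle-\delta)_+$, $x_1=0$ and $y_1=e$. Then $g^*(te)=\delta t$ for $t\in[0,1]$, $g^*=\infty$ elsewhere, and $z^*=(0,0)$ is a saddle point. An inner step of iteration $k$ lowers $t$ by at most $\lambda\delta\theta_k/\gamma$. So $t\ge1/2$ throughout the first $n$ iterations. Every convex combination $\tilde z$ of the aggregated iterates therefore has $Q(\tilde z,z^*)=g^*(\tilde y)\ge\delta/2$. ∎
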